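# POINTWISE RATES OF THE HERMITE SERIES DENSITY ESTIMATE WITHOUT GROWTH CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider the densities whose $m$-th derivative, $m\ge2$, lies in a fixed, sufficiently large ball of $L_2$. With the best nonrandom number of terms, the maximal mean square error of the Hermite series estimate at a fixed point has exact order $n^{-2/3}$, however large $m$ is. A bound on the $r$-th absolute moment restores the minimax rate $n^{-(2m-1)/2m}$ if and only if $r\ge m-7/6$. Binomial weights on the last $2m-2$ terms restore it with no tail condition. Exact rates are given for all $r$ and for derivatives in $L_p$, $1\le p<\infty$. We also give a necessary and sufficient condition for a single density and, when $p>1$, faster rates at almost all points.

**Key words:** density estimate, Hermite series, rate of convergence, heavy tails, Euler summation.

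## 1. Introduction

The Hermite series estimate of a density goes back to Schwartz (1967). Improving on Walter (1977), Greblicki and Pawlak (1985) proved that its mean square error at a fixed point is $O(n^{-(2m-1)/2m})$ when $f$ and $(y-d/dy)^mf$ are in $L_2$. They pointed out that this is the optimal rate of Wahba (1975), obtained at the price of growth conditions. Their assumption means that the Hermite coefficients satisfy $\sum k^ma_k^2<\infty$, and it forces finite moments of all orders below $m-1/2$. Conditions of the same kind underlie the work of Greblicki and Pawlak (1984), Liebscher (1990), and Belomestny, Comte and Genon-Catalot (2019).

For the integrated error some restriction on the tails is unavoidable, because the first $N$ Hermite functions essentially live on $|y|\le\sqrt{2N}$; compare Hu and Yu (2024). At a fixed point no such obstacle is visible, and kernel estimates need only smoothness. We ask how much of the growth condition the pointwise rate really requires.

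It turns out that the values of $f$ near $\pm\sqrt{2N}$ enter the bias at any fixed point with a weight of order $N^{-1/2}$. Let $f^{(m)}\in L_2$, $m\ge2$, and let $N$ be nonrandom. Without a tail condition, this effect holds the worst-case rate at $n^{-2/3}$. The rate of Greblicki and Pawlak holds for a given density exactly when $a_k=O(k^{-(m-1)/2})$, and the least moment which guarantees it has order $m-7/6$. The effect is, however, confined to the last few terms. For $m=2$, halving the last two terms gives the rate $n^{-3/4}$ at every point, whatever the tails. With fewer terms the same device gives $n^{-4/5}$ at almost every point.

The weights we use are not new. Boyd and Moore (1986) applied such Euler means to slowly convergent Hermite series in oceanography, and Boyd (1984) studied the influence of slow decay on the coefficients of analytic functions. It is also known that damping a fixed proportion of all terms localizes the Hermite kernel, see Mhaskar (2016). What appears to be new is the criterion for a single density, the exact rates under moment conditions, and the proof that a fixed number of weights works uniformly over a Sobolev class. We also show that no other reweighting of the same terms gives a better rate.

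## 2. The estimates

Let $X_1,\dots,X_n$ be independent copies of a random variable $X$ with density $f$, and let

$$h_k(y)=(-1)^k(2^kk!\sqrt\pi)^{-1/2}e^{y^2/2}\frac{d^k}{dy^k}e^{-y^2}.$$

Write $a_k(u)=\int uh_k$, $S_Nu=\sum_{k\le N}a_k(u)h_k$ and $d_N(x,y)=\sum_{k\le N}h_k(x)h_k(y)$. The Hermite series estimate is

$$\hat f_N(x)=\sum_{k=0}^N\hat a_kh_k(x),\qquad \hat a_k=\frac1n\sum_{i=1}^nh_k(X_i),$$

with $N$ nonrandom throughout. For a fixed integer $\ell\ge0$ and $N\ge2\ell$, we also consider

$$\hat f_{N,\ell}=2^{-\ell}\sum_{j=0}^{\ell}\binom{\ell}{j}\hat f_{N-2j}. \tag{1}$$

It differs from $\hat f_N$ only in the last $2\ell$ terms. Their weights are $\frac12,\frac12$ for $\ell=1$ and $\frac34,\frac34,\frac14,\frac14$ for $\ell=2$.

Let $m\ge1$ be an integer, $1\le p<\infty$, and $\beta=m-1/p>0$. Derivatives are weak ones, $f$ is taken continuous, and $\|u\|_{m,p}=\sum_{j\le m}\|u^{(j)}\|_p$. On an interval $J$ of length $s$ we have the standard inequality

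$$s^i\int_J|u^{(i)}|\le C\Big(\int_J|u|+s^{\beta+1}\|u^{(m)}\|_{L_p(J)}\Big),\qquad 0\le i\le m. \tag{2}$$

Applied on unit intervals, it gives $\|f\|_\infty+\|f\|_{m,p}\le C(1+\|f^{(m)}\|_p)$ for any density.

For $r\ge0$, let $\mathcal F_r$ be the class of densities with

$$\|f^{(m)}\|_p\le B,\qquad E|X|^r\le B.$$

Here $B$ is fixed and so large that the standard normal density $\phi$ satisfies both inequalities strictly. The class $\mathcal F_0$ carries no tail condition. Finally, put

$$\mu_k=(2k+1)^{1/2},\qquad N_\gamma=\lfloor n^{2/(2\gamma+1)}\rfloor,\qquad \varepsilon_n(\gamma)=n^{-2\gamma/(2\gamma+1)}.$$

Positive constants $C,c$ may depend on the fixed parameters and on $x$, but not on $n$, $N$ or $k$.

## 3. Lemmas

Let $\alpha_k=(k/2)^{1/2}$. We have $h_k''=(y^2-\mu_k^2)h_k$ and, for a tempered distribution $u$,

$$a_k(yu)=\alpha_{k+1}a_{k+1}(u)+\alpha_ka_{k-1}(u),\qquad a_k(u')=\alpha_{k+1}a_{k+1}(u)-\alpha_ka_{k-1}(u). \tag{3}$$

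The first relation yields Christoffel's formula in the form

$$S_N[(\cdot-x)u](y)-(y-x)S_Nu(y)=\alpha_{N+1}\big[a_{N+1}(u)h_N(y)-a_N(u)h_{N+1}(y)\big]. \tag{4}$$

Put $\rho=\mu_k^{2/3}+|y^2-\mu_k^2|$. By the estimates in Askey and Wainger (1965),

$$|h_k(y)|\le C\rho^{-1/4}\ \text{ for all } y,\qquad |h_k(y)|\le Ce^{-cy^2}\ \text{ for } |y|\ge9\mu_k/8. \tag{5}$$

The differential equation and Landau's inequality on an interval of length $c\rho^{-1/2}$ give $|h_k'(y)|\le C\rho^{1/4}$. From (5) we also get $|h_k|\le C\mu_k^{-1/6}$ everywhere, $|h_k(y)|\le C\mu_k^{-1/2}$ for $|y|\le\mu_k/2$, and

$$\sup_yd_N(y,y)\le C\mu_N,\qquad \|h_k\|_q\le C\mu_k^{1/2}\quad(1\le q\le\infty). \tag{6}$$

Let $\kappa_k=|h_k(0)|+|h_k'(0)|/\mu_k$, so that $\kappa_k\asymp\mu_k^{-1/2}$. The differential equation gives

$$h_k(y)=\kappa_k\cos(\mu_ky-k\pi/2)+\mu_k^{-1}\int_0^y\sin(\mu_k(y-t))\,t^2h_k(t)\,dt.$$

Hence, uniformly in $y\in\mathbb R$,

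$$h_k(y)=\kappa_k\big[\cos(\mu_ky-k\pi/2)+O(|y|^3/\mu_k)\big], \tag{7}$$

the case $|y|>\mu_k/2$ being immediate from (5). In particular, for fixed $x$ and large $k$,

$$h_k^2(x)+h_{k+1}^2(x)\ge c/\mu_k. \tag{8}$$

By (6), the variances of $\hat f_N(x)$ and $\hat f_{N,\ell}(x)$ are at most $C\|f\|_\infty\mu_N/n$. Thus *a bias of order $\mu_N^{-\gamma}$ gives a mean square error $O(\varepsilon_n(\gamma))$ for $N=N_\gamma$.*

**Lemma 1.** *Let $\mu=\mu_k$ and $T=\int_{|y|\ge\mu/2}|u|$. For all $m\ge1$ and $1\le p<\infty$,*

$$|a_k(u)|\le C\mu^{-1/2}\|u\|_{1,p}, \tag{9}$$

$$|a_k(u)|\le C\mu^{-1/6}T+C\mu^{1/2-m}\|u\|_{m,p}. \tag{10}$$

*If $m\ge2$ and $\mu^{-1/3}\le w\le1$, then also*

$$|a_k(u)|\le C\mu^{-1/2}\big[T/w+(w^\beta+\mu^{1-m})\|u\|_{m,p}\big]. \tag{11}$$

**Proof.** We may assume $\mu\ge8$. Let $s\ge\mu^{-1/3}$, and let $v$ be supported in an interval of length at most $2s$ lying at distance at least $s/8$ from $\pm\mu$. We claim that

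$$|a_k(v)|\le C(\mu s)^{-1/4-j/2}\|v^{(j)}\|_1,\qquad j=0,1,2,\dots \tag{12}$$

Put $Q=1/(y^2-\mu^2)$. On the interval, $|Q|\le8/(\mu s)$ and $|Q^{(i)}|\le C|Q|s^{-i}$. Moreover, $\|v^{(i)}\|_1\le(2s)^{j-i}\|v^{(j)}\|_1$ for $i\le j$. The case $j=0$ follows from (5). Since $h_k=Qh_k''$, we have $a_k(v)=-\int(Qv)'h_k'$, and the bound on $h_k'$ gives the case $j=1$. Finally, $a_k(v)=a_k((Qv)'')$ and $\|(Qv)^{(j)}\|_1\le C(\mu s)^{-1}\|v^{(j)}\|_1$, which leads from $j-2$ to $j$.

Let $t=||y|-\mu|$, and let $\chi$ be smooth and nonincreasing, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. Split $u$ by the partition of unity

$$\chi(t/w),\qquad \chi(t/s)-\chi(2t/s)\quad(s=2w,4w,\dots,s^*),\qquad 1-\chi(t/s^*),$$

where $\mu/8<s^*\le\mu/4$. This produces a central piece, middle pieces, and a remainder. The remainder consists of an inner piece supported in $|y|\le7\mu/8$ and an outer piece supported in $|y|\ge9\mu/8$.

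The outer piece contributes $O(e^{-c\mu^2})\|u\|_p$. By (12) with $s=\mu$ and $j=m$, the inner piece contributes at most $C\mu^{1/2-m}\|u\|_{m,p}$. All other pieces lie in $|y|\ge\mu/2$, so (10) follows.

For (9), take $m=1$ and $w=\mu^{-1/3}$. The central piece contributes at most $C\mu^{-1/6}w\|u\|_\infty$. Each middle piece lives on four intervals and, by (12), contributes at most $C(\mu s)^{-3/4}(1+s)\|u\|_{1,p}$. Summation over $s$ gives (9).

For (11), apply (9) with $p=1$ to the central piece. By (2), its contribution is at most $C\mu^{-1/2}(T/w+w^\beta\|u^{(m)}\|_p)$. By (12) with $j=m$ and by (2), a middle piece contributes at most

$$C\mu^{-1/2}(\mu s^3)^{1/4-m/2}\big(T/s+s^\beta\|u^{(m)}\|_p\big).$$

For $m\ge2$ both terms are negative powers of $s$. Since $\mu w^3\ge1$, summation gives (11). ∎

**Lemma 2.** *For a Schwartz function $v$ with unitary Fourier transform $\hat v$,*

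$$a_k(v)=\kappa_k\Big[\sqrt{\pi/2}\,\big(v(\mu_k)+(-1)^kv(-\mu_k)\big)+O\Big(\mu_k^{-1}\int|\xi|^3|\hat v(\xi)|\,d\xi\Big)\Big].$$

**Proof.** By Plancherel's formula, $a_k(v)=i^k\int\hat vh_k$. Insert (7) and use $2i^k\cos(\mu\xi-k\pi/2)=e^{i\mu\xi}+(-1)^ke^{-i\mu\xi}$. ∎

Fix $x$. Let $g_0$ be the unit mass at $x$ and, for $j\ge1$, let

$$g_j(y)=\frac{(x-y)^{j-1}}{(j-1)!}\,e^{y-x}\,\mathbf 1_{\{y<x\}},\qquad e_j=S_Ng_j-g_j.$$

Then $g_j-g_j'=g_{j-1}$ and $(x-y)g_j=jg_{j+1}$. In the next two lemmas $N$ is large and $\mu=\mu_N$.

**Lemma 3.** *We have $|a_k(g_j)|\le C\mu_k^{-j-1/2}$. If $F\in L_p$, then $|\int e_mF|\le C\mu^{-\beta}\|F\|_p$. If in addition $p>1$, then $\int e_mF=O(\mu^{-m})$ for almost all $x$.*

**Proof.** Since $|h_k(y)|\le C\mu_k^{-1/2}(1+|y|)$, we have $a_k(g_i)=O(\mu_k^{-1/2})$ for every $i\ge0$. By (3), $a_k(u)=a_{k+1}(yu-u')/(2\alpha_{k+1})$. Also $(y-d/dy)^jg_j$ is a linear combination of $g_0,\dots,g_{2j}$. Using the former identity $j$ times proves the first assertion.

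Consider the block $\sum_{M<k\le2M}a_k(g_j)h_k$. Its $L_2$ norm is $O(\mu_M^{1/2-j})$. By Schwarz's inequality and (6), its supremum is $O(\mu_M^{1-j})$. Let $1/p+1/q=1$. Interpolating and summing over dyadic blocks, we get

$$\|e_m\|_2\le C\mu^{1/2-m},\qquad \|e_j\|_\infty\le C\mu^{1-j}\quad(j\ge2),$$

and $\|e_m\|_q\le C\mu^{-\beta}$ when $q\ge2$. Next, by (4),

$$(y-x)e_j(y)=-je_{j+1}(y)-\alpha_{N+1}\big[a_{N+1}(g_j)h_N(y)-a_N(g_j)h_{N+1}(y)\big]. \tag{13}$$

Consequently,

$$|e_j(y)|\le C\mu^{-j}\,\frac{1+\mu^{1/2}(|h_N(y)|+|h_{N+1}(y)|)}{|y-x|}. \tag{14}$$

The numerator is bounded for $|y|\le\mu/2$, and for $|y|>\mu/2$ we use the second part of (6). For $1<q<\infty$ and $1/\mu\le\delta\le1$, this yields

$$\|e_m\|_{L_q(|y-x|>\delta)}\le C\mu^{-m}\delta^{-1/p}. \tag{15}$$

When $q<2$, take $\delta=1/\mu$, and on $|y-x|\le1/\mu$ use Hölder's inequality and the $L_2$ bound. Thus $\|e_m\|_q\le C\mu^{-\beta}$ in all cases, which proves the second assertion.

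Now let $p>1$ and let $\mathcal M$ be the Hardy–Littlewood maximal operator. By (15), the region $|y-x|>1$ contributes $O(\mu^{-m})$ to $\int e_mF$. The region $|y-x|<1/\mu$ contributes at most

$$C\mu^{-\beta}\big(\mu^{-1}\mathcal M(|F|^p)(x)\big)^{1/p},$$

which is $O(\mu^{-m})$ almost everywhere.

In the remaining region use (13) with $j=m$. By (14), the term containing $e_{m+1}$ contributes at most $C\mu^{-m}\mathcal MF(x)$. In the other terms replace $h_N$ and $h_{N+1}$ by the cosines in (7). The resulting error is at most $C\mu^{-m}\int_{|y-x|<1}|F|$, and what is left is at most

$$C\mu^{-m}\sup_{\lambda\in\mathbb R,\ \delta>0}\Big|\int_{|y-x|>\delta}\frac{e^{i\lambda y}F(y)}{y-x}\,dy\Big|.$$

For $F\in L_p$, $1<p<\infty$, this supremum is finite almost everywhere by the Carleson–Hunt theorem, see Grafakos (2014, Section 6.3). ∎

**Lemma 4.** *If $\|f\|_{m,p}<\infty$, then $S_Nf(x)-f(x)=R(N)-b(N)$, where*

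*(i) $|R(N)|\le C\mu^{-\beta}\|f\|_{m,p}$ and, if $p>1$, $R(N)=O(\mu^{-m})$ for almost all $x$;*

*(ii) $|b(N)|\le C\mu^{-1/2}\max_{|k-N|\le m}|a_k(f)|$;*

*(iii) $\big|\sum_{i=0}^\ell\binom\ell i\,b(N-2i)\big|\le C\mu^{-\min(m,\ell+1)}\|f\|_{m,p}$.*

**Proof.** Put $F_j=(1+d/dy)^jf$ and $\Sigma(g,u)=\sum_{k\le N}a_k(g)a_k(u)$. By (3), the following sum telescopes:

$$\Sigma(g',u)+\Sigma(g,u')=\alpha_{N+1}\big[a_{N+1}(g)a_N(u)+a_N(g)a_{N+1}(u)\big].$$

Let $b_j(N)$ be the right side for $g=g_j$ and $u=F_{j-1}$. Then

$$\Sigma(g_{j-1},F_{j-1})=\Sigma(g_j,F_j)-b_j(N).$$

Now $\Sigma(g_0,F_0)=S_Nf(x)$, while integration by parts gives $\int g_mF_m=f(x)$. The decomposition therefore holds with $R=\int e_mF_m$ and $b=b_1+\dots+b_m$.

Lemma 3 gives (i). It also gives (ii), because $|a_k(F_{j-1})|\le C\mu_k^{j-1}\max_{|i-k|<j}|a_i(f)|$ by (3).

For (iii), write $\Delta_\pm t(k)=t(k)\pm t(k-2)$. We have the product rule

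$$\Delta_\pm(st)(k)=s(k)\,\Delta_\pm t(k)\mp\Delta_-s(k)\,t(k-2). \tag{16}$$

With $\lambda_k=1-\alpha_{k-1}/\alpha_k$, the relations (3) become

$$\Delta_+a_k(u)=\alpha_k^{-1}a_{k-1}(yu)+\lambda_ka_{k-2}(u),\qquad \Delta_-a_k(u)=\alpha_k^{-1}a_{k-1}(u')-\lambda_ka_{k-2}(u).$$

The sequences $\alpha_k$, $\alpha_k^{-1}$ and $\lambda_k$ have orders $\mu_k$, $\mu_k^{-1}$ and $\mu_k^{-2}$. Each application of $\Delta_-$ to them gains a factor $\mu_k^{-2}$. Recall that $yg_j=xg_j-jg_{j+1}$. Induction on $i$, using (16) and starting from Lemma 3 and (9), gives

$$|\Delta_+^ia_k(g_j)|\le C\mu_k^{-j-1/2-i},\qquad |\Delta_-^ia_k(u)|\le C\mu_k^{-1/2-i}\|u\|_{i+1,p}. \tag{17}$$

The function $F_{j-1}$ has $m-j+1$ derivatives in $L_p$. Hence, for $k=N$ or $N+1$ and every $i$,

$$|\Delta_-^i[\alpha_{N+1}a_k(F_{j-1})]|\le C\mu^{1/2-\min(i,m-j)}\|f\|_{m,p}.$$

Applying (16) $\ell$ times, we obtain

$$|\Delta_+^\ell b_j(N)|\le C\sum_{i=0}^\ell\mu^{-j-\min(i,m-j)-(\ell-i)}\|f\|_{m,p}\le C\mu^{-\min(m,\ell+1)}\|f\|_{m,p}.\qquad∎$$

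For lower bounds, call a family of smooth functions $u$ *admissible* if each satisfies $|u|\le v$ for some $v$, with $\|u\|_{m,p}+\|v\|_{m,p}+\int(1+|y|^r)v$ bounded over the family. For a small fixed $\eta>0$ we then have

$$f_\pm=\Big(1-\eta\int v\Big)\phi+\eta(v\pm u)\in\mathcal F_r. \tag{18}$$

We consider all estimates of the form

$$\tilde f(x)=\hat f_{N-2\ell}(x)+\sum_{N-2\ell<k\le N}c_k\hat a_k, \tag{19}$$

where the nonrandom $c_k$ may depend on $n$, $N$ and $x$.

**Lemma 5.** *Let $\ell=0$ or $r=0$, and let $\tau>0$. Suppose that an admissible family $u_N$ satisfies, for large $N$,*

$$u_N(x)=0,\qquad a_k(u_N)=0\ \ (N-2\ell<k\le N),\qquad |S_Nu_N(x)|\ge c\mu_N^{-\tau}.$$

*Then, for all $n$, $N$ and $c_k$,*

$$\sup_{f\in\mathcal F_r}E(\tilde f(x)-f(x))^2\ge c\,\varepsilon_n(\min(\beta,\tau)).$$

**Proof.** The bound $c\,\varepsilon_n(\beta)$ is classical and holds for every estimate. Indeed, take $\psi\in C_c^\infty$ with $\psi(0)=1$ and $\int\psi=0$, and put $\delta=n^{-1/(2\beta+1)}$. For small $\eta$, the densities $\phi$ and $\phi+\eta\delta^\beta\psi((\cdot-x)/\delta)$ lie in $\mathcal F_r$ and have $\chi^2$ distance $O(1/n)$. The two-point method applies, see Tsybakov (2009, Chapter 2).

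It remains to prove the bound $c\,\varepsilon_n(\tau)$. Write $\tilde f(x)=n^{-1}\sum K(X_i)$. The biases at the two densities (18) differ by $2\eta(\int Ku-u(x))$. For $N\le N_0$, choose $u\in C_c^\infty$ with $u(x)=1$ and $a_k(u)=0$ for $k\le N_0$. The maximal bias is then at least $c$. For $N>N_0$, the choice $u=u_N$ shows that it is at least $c\mu^{-\tau}$, where $\mu=\mu_N$.

Since $\mu^{-2\tau}+\mu/n\ge c\,\varepsilon_n(\tau)$ and

$$E(\tilde f(x)-f(x))^2\ge n^{-1}E(K(X)-f(x))^2,$$

it suffices to find, for large $N$, a density in $\mathcal F_r$ with $EK^2(X)\ge c\mu$.

Let $d=d_{N-2\ell}(x,\cdot)$. By (8), $\int d^2\ge c\mu$. By Christoffel's formula, $\int(y-x)^2d^2\le C\mu$. Thus $\int_Jd^2\ge c\mu$ on a fixed bounded interval $J$. If $\sum c_k^2\le\eta'\mu^2$ with $\eta'$ small, then $\int_J(K-d)^2\le C\eta'\mu$, and we take $f=\phi$.

Otherwise $\ell>0$, so $r=0$, and $\|K\|_2^2\ge\eta'\mu^2$. As $K$ is a combination of $h_0,\dots,h_N$, we have $\|yK\|_2\le\mu\|K\|_2$. Hence at least three quarters of $\int K^2$ comes from $|y|\le2\mu$, and some unit interval carries at least $c\mu$. We take the translate of $\phi$ centred there. ∎

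## 4. Rates of convergence

For a single smooth density, the rate is decided by the size of the individual terms of its series. Consider the condition

$$a_k(f)=O(k^{1/4-\gamma/2}) \tag{20}$$

and the assertion

$$E(\hat f_N(x)-f(x))^2=O(\varepsilon_n(\gamma))\qquad\text{for } N=N_\gamma. \tag{21}$$

**Theorem 1.** *Let $f$ be a density with $f^{(m)}\in L_p$, and let $0<\gamma\le m$.*

*(a) If (20) holds and $\gamma\le\beta$, then (21) holds for every $x$.*

*(b) If (20) holds and $p>1$, then (21) holds for almost all $x$.*

*(c) If (20) fails, then (21) fails for almost all $x$.*

For $p=2$ and $\gamma=m-1/2$, assertion (21) is the rate of Greblicki and Pawlak (1985). Their condition $\sum k^ma_k^2<\infty$ is thus replaced by $f^{(m)}\in L_2$ together with $k^{m-1}a_k^2=O(1)$. Part (b) shows that their own assumption already gives the faster rate $n^{-2m/(2m+1)}$ almost everywhere, with $N=N_m$.

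**Proof of Theorem 1.** Parts (a) and (b) follow from Lemma 4(i), (ii).

For (c), note that (20) always holds for $\gamma\le1$, by (9). So let $\gamma>1$, in which case $N_\gamma$ runs through all positive integers. Suppose that (21) holds on a set of positive measure. Subtracting the biases for $k$ and $k-1$ terms, we get $|a_k(f)h_k(x)|\le C\mu_k^{-\gamma}$ uniformly on some bounded set $G$ of positive measure. By (7) and the Riemann–Lebesgue lemma, $\int_Gh_k^2\sim\kappa_k^2|G|/2$. This is the Cantor–Lebesgue argument, and it yields (20). ∎

As an example, let $f$ be Student's density with $\nu$ degrees of freedom. Apply Lemma 2 to $v(y)=f(y)\omega(y/\mu_k)$, where $\omega\in C_c^\infty$ is even, vanishes near 0, and equals 1 for $7/8\le|t|\le9/8$. Here $\int|\xi|^3|\hat v|=O(\mu_k^{-\nu-4})$, and $f-v$ is negligible by (12) and (5). Hence $a_k(f)\asymp k^{-3/4-\nu/2}$ for even $k$, and (20) holds exactly when $\gamma\le\nu+2$. For the Cauchy density, the best rate of the form (21) is $n^{-6/7}$.

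We now turn to moments. Put

$$\sigma=\max\Big\{r+\frac23,\ 1+\frac{r\beta}{\beta+1}\Big\}.$$

**Theorem 2.** *For every fixed $x$ and $r\ge0$,*

$$\inf_N\sup_{f\in\mathcal F_r}E(\hat f_N(x)-f(x))^2\asymp\varepsilon_n(\gamma),\qquad\gamma=\min(\beta,\sigma),$$

*and this order is attained at $N=N_\gamma$. Moreover, for any $0<\gamma\le m$, condition (20) holds for all $f\in\mathcal F_r$ if and only if $\gamma\le\sigma$.*

For $r=0$ we have $\sigma=1$, so the rate is $n^{-2/3}$ whenever $\beta\ge1$. For $p=2$ and $m\ge2$, the inequality $\sigma\ge\beta$ is equivalent to $r\ge m-7/6$, and $\sigma\ge m$ is equivalent to $r\ge m-2/3$. Combining the two theorems, we get

**Corollary 1.** *Let $m\ge2$, and consider all densities with $f^{(m)}\in L_2$ and $E|X|^r<\infty$.*

*(i) With $N=\lfloor n^{1/m}\rfloor$, the mean square error is $O(n^{-(2m-1)/2m})$ at every point, for all these densities, if and only if $r\ge m-7/6$.*

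*(ii) With $N=\lfloor n^{2/(2m+1)}\rfloor$, it is $O(n^{-2m/(2m+1)})$ at almost every point, for all these densities, if and only if $r\ge m-2/3$.*

*Below either threshold, there is a density for which the rate fails at almost every point.*

For $m=1$ both rates hold without any moment condition.

**Proof of Theorem 2.** The second term in the definition of $\sigma$ attains the maximum exactly when $r\le(\beta+1)/3$. For $f\in\mathcal F_r$, the quantity $T$ in Lemma 1 is at most $C\mu_k^{-r}$. If $m=1$, use (9). If $m\ge2$ and $r\le(\beta+1)/3$, use (11) with $w=\mu_k^{-r/(\beta+1)}$. Otherwise use (10). In every case,

$$\sup_{f\in\mathcal F_r}|a_k(f)|\le C\mu_k^{1/2-\min(m,\sigma)}.$$

This proves (20) for $\gamma\le\min(m,\sigma)$ and, by Lemma 4, the upper bound.

For the lower bound, let $N$ be large. By (8), we can label $N,N+1$ as $k,k'$ in such a way that $|h_{k'}(x)|\ge c\mu^{-1/2}$, where $\mu=\mu_k$. Take $\psi\in C_c^\infty(-1,1)$ with $\psi\ge0$ and $\psi(0)=1$. Put

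$$w=A\max\{\mu^{-1/3},\mu^{-r/(\beta+1)}\},\qquad z(y)=\psi\Big(\frac{y-\mu}w\Big)+(-1)^k\psi\Big(\frac{-y-\mu}w\Big).$$

By parity, $a_{k'}(z)=0$. By Lemma 2,

$$a_k(z)=\kappa_k\big[\sqrt{2\pi}+O(\mu^{-1}w^{-3})\big]\ge c\mu^{-1/2},$$

provided the constant $A$ is large enough.

The definition of $\sigma$ gives $\mu^{1-\sigma}\le Cw^\beta$ and $\mu^{1-\sigma}w\le C\mu^{-r}$. Therefore both $\mu^{1-\sigma}z$ and $u_N=\mu^{-\sigma}(y-x)z$ form admissible families, with $v=C\mu^{1-\sigma}|z|$. We have $u_N(x)=0$ and, by (4) at $y=x$,

$$|S_Nu_N(x)|=\mu^{-\sigma}\alpha_{N+1}|a_k(z)h_{k'}(x)|\ge c\mu^{-\sigma}.$$

Lemma 5 with $\ell=0$ gives the lower bound.

Finally, suppose that (20) holds for every $f\in\mathcal F_r$. This class is a closed, bounded, convex set in the Banach space with norm $\|f\|_{m,p}+\int(1+|y|^r)|f|$. By Baire's theorem, (20) holds uniformly on a nonempty relatively open subset. By convexity and boundedness, it then holds uniformly on $\mathcal F_r$. But (18) with $u=\mu^{1-\sigma}z$ gives

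$$a_k(f_+)-a_k(f_-)\ge c\mu_k^{1/2-\sigma}$$

for infinitely many $k$. Hence $\gamma\le\sigma$. ∎

## 5. Reweighting the last terms

No tail condition is imposed in this section.

**Theorem 3.** *Let $\ell\ge0$ and $\gamma=\min(\beta,\ell+1)$.*

*(a) For every fixed $x$ and $N=N_\gamma$,*

$$\sup_{f\in\mathcal F_0}E(\hat f_{N,\ell}(x)-f(x))^2=O(\varepsilon_n(\gamma)).$$

*(b) For every fixed $x$, each estimate (19) has maximal risk over $\mathcal F_0$ at least $c\,\varepsilon_n(\gamma)$, with $c$ independent of $n$, $N$ and the $c_k$.*

*(c) Let $p>1$, $\gamma^*=\min(m,\ell+1)$ and $N=N_{\gamma^*}$. For every density with $f^{(m)}\in L_p$,*

$$E(\hat f_{N,\ell}(x)-f(x))^2=O(\varepsilon_n(\gamma^*))\quad\text{for almost all } x.$$

Thus each reweighted pair of terms raises the saturation exponent by exactly one. For $p=2$ and $m\ge2$, the weights (1) on the last $2m-2$ terms give the minimax rate $n^{-(2m-1)/2m}$, and no reweighting of the last $2m-4$ terms does. The intermediate case of $2m-3$ terms is not decided here.

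**Proof of Theorem 3.** The bias of $\hat f_{N,\ell}(x)$ is $2^{-\ell}\Delta_+^\ell(R-b)(N)$. Parts (a) and (c) therefore follow from Lemma 4(i), (iii). For (b), we verify the assumption of Lemma 5 with $\tau=\ell+1$.

Let $N$ be large and $\mu=\mu_N$. By (8), choose $M\in\{N-1,N\}$ with $|h_M(x)|\ge c\mu^{-1/2}$. Put $\theta=(2M)^{1/2}$ and

$$z_0(y)=h_0(y-\theta)+(-1)^Mh_0(y+\theta),\qquad L=\tfrac14\Big(y^2-\frac{d^2}{dy^2}-1-2M\Big).$$

Then $Lh_{M+2i}=ih_{M+2i}$. The generating function of the Hermite polynomials gives $a_k(h_0(\cdot-\theta))=(e^{-M}M^k/k!)^{1/2}$. Hence, for each fixed integer $i$,

$$a_{M+2i}(z_0)=\pi_M(1+o(1)),\qquad\text{where }\pi_M=a_M(z_0)\asymp\mu^{-1/2}.$$

For a polynomial $P$ of degree at most $\ell$, set

$$z=P(L)z_0,\qquad u_N=\mu^{-\ell-2}(y^2-x^2)z.$$

Both functions have the parity of $M$, and $u_N(x)=0$. Choose $P=P_N$, with largest coefficient of modulus one, satisfying the $\ell$ homogeneous linear equations

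$$a_{M+2i}(u_N)=0,\qquad i=0,-1,\dots,1-\ell. \tag{22}$$

By parity, $a_k(u_N)=0$ for all $N-2\ell<k\le N$.

In the variable $t=y-\theta$ we have $4L=t^2+2\theta t-d^2/dt^2-1$, and $(y^2-x^2)/\mu^2$ has bounded coefficients. The same holds for $t=-y-\theta$. So $u_N$ is a sum of two terms, each being $e^{-t^2/2}$ times a polynomial in $t$ of bounded degree with bounded coefficients. The family is therefore admissible for $r=0$, with $v=C(e^{-(y-\theta)^2/4}+e^{-(y+\theta)^2/4})$.

By (3), applied twice,

$$a_k(y^2z)=\alpha_{k+1}\alpha_{k+2}a_{k+2}(z)+(k+\tfrac12)a_k(z)+\alpha_{k-1}\alpha_ka_{k-2}(z). \tag{23}$$

Since $a_{M+2i}(z)=P(i)a_{M+2i}(z_0)$, equations (22) imply

$$P(i+1)+2P(i)+P(i-1)=o(1),\qquad i=0,-1,\dots,1-\ell. \tag{24}$$

The numbers $h_k(x)$ satisfy the recurrence (23) with $x^2h_k(x)$ on the left. The sum defining $S_Nu_N(x)$ therefore telescopes:

$$S_Nu_N(x)=\mu^{-\ell-2}\alpha_{M+1}\alpha_{M+2}\big[a_{M+2}(z)h_M(x)-a_M(z)h_{M+2}(x)\big].$$

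By (17) with $j=0$, we have $h_{M+2}(x)=-h_M(x)+O(\mu^{-3/2})$. Consequently,

$$|S_Nu_N(x)|\ge c\mu^{-\ell-1}|P(1)+P(0)+o(1)|.$$

It remains to show that $P_N(1)+P_N(0)$ stays away from zero. Otherwise a subsequence of $P_N$ converges to a nonzero polynomial $P$ with $P(1)+P(0)=0$. By (24), the polynomial $P(t+1)+P(t)$ then vanishes at $t=0,-1,\dots,-\ell$. Its degree is at most $\ell$, so it vanishes identically. This is impossible, since its leading coefficient is twice that of $P$. ∎
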